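# Nonconvex Resource Allocation Over Dynamic Digraphs: Convergence to Stationarity With Local Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents divides one or several independent resources so as to minimize a sum of scalar costs under interval constraints. The agents communicate over a jointly strongly connected, possibly unbalanced, time-varying digraph. Xu *et al.* solved this problem for smooth strongly convex costs by a nonnegative-surplus algorithm with locally chosen, nonvanishing gains. This paper removes convexity while keeping their messages, their form of gains and their initialization with nonnegative surplus. For all costs whose derivatives have bounded variation, the prices converge to a common value and the allocations approach the set of stationary (KKT) points. If the costs have finitely many convex and concave pieces, the allocations converge, and the KKT residual exceeds $\varepsilon$ at only $O(1/\varepsilon)$ iterations. If the second derivatives are continuous and nonzero outside a finite set, convergence is geometric for almost every demand. Under the hypotheses of Xu *et al.*, it is geometric for every feasible demand. For convex costs the limit is a global minimizer. For nonconvex costs, no deterministic algorithm without identifiers can guarantee even a local minimizer.**

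***Index Terms*—Distributed optimization, nonconvex resource allocation, time-varying digraphs, surplus.**

## I. Introduction

Resource allocation asks how $n$ agents should share a fixed supply. Agent $i$ takes an amount $x_i\in[\underline x_i,\overline x_i]$ at a cost $F_i(x_i)$, and the total cost is to be minimized subject to balance equations $Cx=d$. Economic dispatch is the standard application. Its costs are usually modeled as strongly convex, although valve-point loading makes the cost of a thermal generator both nonsmooth and nonconvex [2]. The communication links may also be one-way and intermittent, and no agent can be expected to know how quickly they spread information. This paper treats these difficulties together.

For convex costs much is known. Center-free gradient methods [3], [4] exchange resource through balanced weights, and they have polynomial convergence time on undirected dynamic graphs [5]. On unbalanced digraphs, conservation can be restored by surplus variables [6], [7]. Xu, Han, Cai, Lin, Yan and Fu [1] kept the surplus nonnegative and proved convergence on every jointly strongly connected digraph, with gains that each agent chooses alone. Their theorem requires twice continuously differentiable, strongly convex costs and gives no rate. They name the relaxation of convexity as a direction for further work.

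Other methods for digraphs also rely on convexity. The gradient-push method of [8] tolerates delays and uses diminishing steps. Dual gradient tracking [9] treats strongly convex costs on a fixed digraph, with a step size restricted by global quantities. In the absence of local constraints it has an $O(1/k)$ rate for the averaged squared KKT residual, and a geometric rate for smooth costs. The recent work [10] admits general coupling constraints on time-varying digraphs and proves an $O(1/k)$ rate for strongly convex costs.

Nonconvex optimization over time-varying digraphs has been studied for a decision variable common to all agents [11], [12], with diminishing or network-dependent steps. The usual reduction of resource allocation to that setting is by duality, and it fails when there is a duality gap. Nonconvex sharing problems can be treated by ADMM with a coordinator [13]. Convergence of the centralized gradient flow of a separable nonconvex energy with one conservation law is studied in [14], [15]. We know of no earlier convergence theorem for nonconvex resource allocation over unbalanced time-varying digraphs with gains independent of the network.

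This paper gives such a theorem. We change the algorithm of [1] in one respect: the update acts on the agent's position along its marginal cost curve, and the price and the allocation are both read from that position. The original algorithm is a special case. Under the connectivity and initialization conditions of [1], we prove the following.

1. If the derivatives of the costs have bounded variation, the prices converge to a common value and every limit point of the allocations is stationary (Theorem 1).
2. If the costs also have finitely many convex and concave pieces, the allocations converge and the unsquared KKT residual is summable (Theorem 2). This covers all Lipschitz convex costs.
3. If the second derivatives are continuous and nonzero outside a finite set, convergence is geometric for almost every demand. Under the hypotheses of [1], it is geometric for every feasible demand (Theorem 3).

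The proof in [1] rests on the fact that the lowest price never decreases. This is false without convexity. We use a different fact: an agent cannot move backward through a point of its curve whose price is at most the current lowest price. This restriction alone prevents the prices from oscillating forever.

Section II states the problem and Section III the algorithm. Section IV proves convergence, and Section V derives the rates. Section VI contains examples and Section VII concludes. The lemmas are proved in the appendix.

*Notation:* We write $[a]_+=\max\{a,0\}$ and $[a]_-=\min\{a,0\}$. The vector of ones is $\mathbf 1$, and $\preceq$ is the entrywise order. The one-sided limits of a function $J$ at $x$ are $J(x-)$ and $J(x+)$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries for Graphs

Let $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, $k\ge0$, be digraphs without self-loops on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. An edge $(j,i)\in\mathcal E(k)$ means that $i$ hears $j$ at time $k$. Agent $i$ has in-neighbor set $\mathcal N_i^+(k)$, in-degree $d_i^+(k)$ and out-degree $d_i^-(k)$. The sequence is *jointly strongly connected with period $K$* if the union of any $K$ consecutive digraphs is strongly connected.

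In that case the set of agents reached from a given agent grows in every $K$ steps until it equals $\mathcal V$. With $\Delta:=(n-1)K$, this gives a standard fact.

**(F)** If $H(k)$ are nonnegative matrices with $H_{ij}(k)\ge\theta>0$ for all $j\in\mathcal N_i^+(k)\cup\{i\}$, then every entry of $H(k+\Delta-1)\cdots H(k)$ is at least $\theta^\Delta$.

### B. Distributed Resource Allocation Problem

The problem in [1] has $m$ balance equations $Cx=d$, where each column of $C$ is a standard unit vector. It therefore separates into $m$ problems, one per resource, which the agents solve in parallel. An agent that does not use a resource takes part in that problem with the interval $\{0\}$. It is thus enough to study

$$
\underset{x_1,\dots,x_n}{\text{minimize}}\ \sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad \underline x_i\le x_i\le\overline x_i,\quad \sum_{i=1}^nx_i=d. \tag{1}
$$

*Assumption 1:* Problem (1) is feasible. Each $F_i$ is an indefinite integral of a function $J_i$ of bounded variation on the compact interval $[\underline x_i,\overline x_i]$. ▲

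*Assumption 2:* The sequence $\mathcal G(k)$ is jointly strongly connected with some period $K$, which the agents need not know. ▲

Assumption 1 admits every cost with a Lipschitz derivative, every Lipschitz convex cost, and all sums and differences of such costs.

Set $J_i(\underline x_i-)=-\infty$ and $J_i(\overline x_i+)=+\infty$. Let $\partial F_i(x)$ be the closed interval of real numbers between $J_i(x-)$ and $J_i(x+)$, taken in either order. This is the Clarke subdifferential plus the normal cone of the constraint interval.

A feasible $x$ is *stationary*, or a *KKT point*, with multiplier $\nu$ if

$$
\nu\in\partial F_i(x_i)\quad\text{for all } i. \tag{2}
$$

Every local minimizer is stationary. For convex costs, every stationary point is a global minimizer.

## III. Curve-Following Nonnegative-Surplus Algorithm

The *marginal cost curve* of agent $i$ is

$$
\Gamma_i=\{(x,\lambda):\ x\in[\underline x_i,\overline x_i],\ \lambda\in\partial F_i(x)\}.
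$$

It consists of the graph of $J_i$, with the jumps filled in, and a vertical ray at each end. The part between the rays has finite length. For convex costs this is the characteristic curve of monotropic programming [16].

A *chart* is a bijective parametrization $u\mapsto(X_i(u),P_i(u))$ of $\Gamma_i$ by $u\in\mathbb R$ with the following properties. Its speed is bounded away from zero. The function $P_i(u)-u$ is constant near $+\infty$ and constant near $-\infty$. Finally, for some $l_i>0$ and all $u\le u'$,

$$
0\le X_i(u')-X_i(u)\le\frac{u'-u}{l_i},\qquad |P_i(u')-P_i(u)|\le u'-u. \tag{3}
$$

The function $P_i$ need not be monotone. Each agent builds a chart from its own cost, for instance in one of three ways.

- Arc length gives a chart with $l_i=1$ for every cost in Assumption 1.
- If $J_i$ is $L_i$-Lipschitz with $L_i>0$, let $X_i(u)$ be the projection of $u/L_i$ onto $[\underline x_i,\overline x_i]$. Put $P_i(u)=J_i(X_i(u))+u-L_iX_i(u)$ and $l_i=L_i$. This is a scaled form of Robinson's normal map [17], and it needs one derivative evaluation per step.
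- If $F_i''\ge l_i>0$, take $P_i(u)=u$ and let $X_i(u)$ minimize $F_i(x)-ux$ over the interval.

---

**Algorithm 1: Curve-Following Nonnegative-Surplus Algorithm.**

*Initialization:* Each agent picks a chart and a constant $c_i\in(0,l_i)$. The initial states $u_i(0)$ and $s_i(0)\ge0$ satisfy

$$
\sum_{i=1}^n\big(X_i(u_i(0))+s_i(0)\big)=d. \tag{4}
$$

*Update:* For $k\ge0$,

$$
\lambda_i(k)=P_i(u_i(k)),\qquad x_i(k)=X_i(u_i(k)), \tag{5a}
$$

$$
u_i(k+1)=u_i(k)+\Big[\sum_{j\in\mathcal N_i^+(k)}a_i(k)\big(\lambda_j(k)-\lambda_i(k)\big)\Big]_-+c_ib_i(k)s_i(k), \tag{5b}
$$

$$
s_i(k+1)=b_i(k)s_i(k)+\sum_{j\in\mathcal N_i^+(k)}b_j(k)s_j(k)-\big(x_i(k+1)-x_i(k)\big), \tag{5c}
$$

where $a_i(k)=1/(d_i^+(k)+1)$ and $b_i(k)=1/(d_i^-(k)+1)$.

---

Agent $i$ broadcasts two numbers, its *price* $\lambda_i(k)$ and its surplus share $b_i(k)s_i(k)$. The interval constraints hold at all times. The first lemma shows that the supply is never exceeded.

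*Lemma 1:* For all $i$ and $k$, we have $s_i(k)\ge0$ and

$$
S(k):=\sum_{i=1}^ns_i(k)=d-\sum_{i=1}^nx_i(k).\qquad ▲
$$

*Remark 1:* With the third chart, Algorithm 1 is exactly the algorithm of [1]. Condition (4) is also the one used there. It places no demand on the costs, because $X_i$ takes every value in the interval. For example, if $d$ is a sum of local supplies, each at least $\underline x_i$, then agent $i$ can start at $\underline x_i$ and hold the remainder as surplus. ▲

## IV. Convergence Analysis

The main result needs neither convexity nor differentiability.

*Theorem 1:* Under Assumptions 1 and 2, every trajectory of Algorithm 1 has a number $\nu$ such that

$$
\lambda_i(k)\to\nu\quad\text{and}\quad s_i(k)\to0\qquad\text{for all } i.
$$

Every limit point of $x(k)$ is a stationary point of (1) with multiplier $\nu$. If at most one of the costs is affine with slope $\nu$ on an interval of positive length, then $x(k)$ converges. ▲

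The proof uses four lemmas. Let $A(k)$ be the row-stochastic matrix with entries $a_i(k)$ for $j\in\mathcal N_i^+(k)\cup\{i\}$ and zeros elsewhere. Then (5b) reads

$$
u_i(k+1)=u_i(k)-q_i(k)+p_i(k),
$$

where

$$
q_i(k)=\big[\lambda_i(k)-(A(k)\lambda(k))_i\big]_+,\qquad p_i(k)=c_ib_i(k)s_i(k)\ge0.
$$

Define

$$
\mu(k)=\min_i\lambda_i(k),\qquad \delta(k)=\max_i\lambda_i(k)-\mu(k),\qquad \sigma(k)=\min_ip_i(k).
$$

We call agent $j$ *cheapest* at time $k$ if $\lambda_j(k)=\mu(k)$. Such an agent has $q_j(k)=0$. Assumptions 1 and 2 are in force from now on, and $c_{\min},c_{\max}$ are the smallest and largest of the $c_i$.

The first of the four lemmas says that surplus anywhere soon pushes every agent forward. Like Lemma 1, it follows the argument of [1].

*Lemma 2:* Let $\varrho=\min_i(1-c_i/l_i)/n$ and $\gamma=c_{\min}\varrho^{\Delta+1}/n$. Then

$$
\min\{\sigma(k+\Delta),\,\sigma(k+\Delta+1)\}\ge\gamma S(k)\quad\text{for all } k.\qquad ▲
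$$

The next lemma takes the place of monotonicity of $\mu$.

*Lemma 3:*

1) If $y\le u_i(k)$ and $P_i(y)\le\mu(k)$, then

$$
u_i(k+1)-y\ \ge\ \frac{u_i(k)-y}{n}+\sigma(k). \tag{6}
$$

2) Suppose that $\mu$ attains its minimum over a finite or infinite time interval $I$ at $k^*$. Let $j$ be cheapest at $k^*$, and put $y=u_j(k^*)$. Then $u_j(k)\le y$ for $k\in I$ with $k\le k^*$, and $u_j(k)\ge y$ for $k\in I$ with $k\ge k^*$. ▲

The last two lemmas control the size of the states and the disagreement of the prices.

*Lemma 4:* There is a compact interval $[\underline u,\overline u]$ that contains every $u_i(k)$ and depends on the digraphs only through $n$ and $K$. For all $i$ and $k$, some $y\in[\underline u,u_i(k)]$ satisfies $P_i(y)\le\mu(k)$. ▲

*Lemma 5:* For all $k<k'$,

$$
\sum_{t=k}^{k'-1}\delta(t)\le3\Delta n^\Delta\Big(2c_{\max}\sum_{t=k}^{k'+\Delta-1}S(t)+\sum_{i=1}^n\big(u_i(k)-u_i(k'+\Delta)\big)\Big).\qquad ▲
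$$

*Proof of Theorem 1:* Put $\nu=\liminf_k\mu(k)$, which is finite by Lemma 4. Steps 1 and 2 show, in two complementary cases, that

$$
\mu(k)\to\nu\quad\text{and}\quad S(k)\to0. \tag{7}
$$

*Step 1: The case in which $\mu(k)\ge\nu$ for all $k\ge k_0$.*

By (6) and induction, if $P_j(z)=\nu$ and $u_j(k)\ge z$ at some time $k\ge k_0$, then

$$
u_j(t+1)\ge z+\sigma(t)\quad\text{for all } t\ge k. \tag{8}
$$

Suppose that $\mu(k)\ge\nu+\eta$ infinitely often, for some $\eta>0$. Choose successive disjoint time intervals $[k_r,k_r']$ such that $\mu\ge\nu+\eta$ at both ends and the minimum of $\mu$ over $[k_r,k_r']$ tends to $\nu$. Part 2 of Lemma 3 gives an agent $j_r$ and a point $y_r$ with

$$
u_{j_r}(k_r)\le y_r\le u_{j_r}(k_r'),\qquad P_{j_r}(y_r)\to\nu.
$$

Along a subsequence, $j_r=j$ and $y_r\to z$, so $P_j(z)=\nu$. By (3), both $u_j(k_r)$ and $u_j(k_r')$ are at distance at least $\eta$ from $z$. Hence $u_j(k_r)<z<u_j(k_r')$ for all large $r$. Agent $j$ therefore returns below $z$ after passing it, contrary to (8). Thus $\mu(k)\to\nu$.

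Now suppose that $S(k)\ge\eta>0$ infinitely often. By Lemma 2 there are times $k_r\to\infty$ at which both $\sigma(k_r-1)$ and $\sigma(k_r)$ are at least $\gamma\eta$. Along a subsequence, one agent $j$ is cheapest at every $k_r$, and $u_j(k_r)\to z$. Then $P_j(z)=\nu$, and for a large $r$,

$$
u_j(k_r+1)\ge u_j(k_r)+\gamma\eta>z.
$$

By (8), $u_j(k_{r'})\ge z+\gamma\eta$ for all sufficiently large $r'$. This contradicts $u_j(k_{r'})\to z$ and proves (7).

*Step 2: The case in which $\mu(k)<\nu$ infinitely often.*

For every $k$, the infimum of $\mu$ over $[k,\infty)$ is less than $\liminf\mu$, so it is attained at some time $k^*$. Let $j(k)$ be cheapest at $k^*$, and put $y(k)=u_{j(k)}(k^*)$. Lemma 3 gives, for $j=j(k)$,

$$
u_j(k)\le y(k),\qquad P_j(y(k))<\nu,\qquad u_j(t+1)\ge y(k)+\sigma(t)\ \text{ for all } t\ge k^*. \tag{9}
$$

Let $\alpha_i=\liminf_tu_i(t)$. By (9), $u_j(k)\le y(k)\le\alpha_j$. Hence (3) yields

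$$
\mu(k)\le P_j(u_j(k))\le\nu+\max_i[\alpha_i-u_i(k)]_+.
$$

The last term tends to zero, so $\mu(k)\to\nu$.

Suppose that $\sigma(k-1)\ge\eta>0$ for infinitely many $k$. Among these times choose $k_1<k_2<\cdots$ with a common value $j=j(k_r)$ and with $k_{r+1}>k_r^*$. By (9),

$$
y(k_{r+1})\ge u_j(k_{r+1})\ge y(k_r)+\eta.
$$

Then $y(k_r)\to\infty$, contrary to Lemma 4. So $\sigma(k)\to0$, and Lemma 2 gives $S(k)\to0$.

*Step 3: Every price tends to $\nu$.*

Let $I_r$ be any time intervals whose starting times and lengths tend to infinity. By (7) and Lemmas 4 and 5, the mean of $\delta$ over $I_r$ tends to zero. Consequently

$$
\min_{k\in I_r}|\lambda_i(k)-\nu|\to0\quad\text{for every } i. \tag{10}
$$

Fix $i$, and let $\alpha$ and $\alpha'$ be the lower and upper limits of $u_i(k)$. If $\alpha=\alpha'$, then $P_i(\alpha)=\nu$ by (10).

Otherwise take any $\alpha<y<y'<\alpha'$. The state $u_i$ travels from below $y$ to above $y'$ infinitely often, and its upward steps are at most $p_i(k)\to0$. It therefore stays in $[y,y']$ during time intervals whose starting times and lengths tend to infinity. By (10) and compactness, $P_i$ takes the value $\nu$ in $[y,y']$. Since $y$ and $y'$ were arbitrary, continuity gives $P_i\equiv\nu$ on $[\alpha,\alpha']$.

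In both cases $\lambda_i(k)\to\nu$.

*Step 4: The allocations.*

The curves $\Gamma_i$ are closed sets, and $\sum_ix_i(k)\to d$. Thus every limit point of $x(k)$ is feasible and satisfies (2).

If $x_i(k)$ does not converge, then $X_i(\alpha)<X_i(\alpha')$, and $\nu\in\partial F_i(x)$ for all $x$ between these two values. So $F_i$ is affine with slope $\nu$ there. If at most one agent has such a piece, all the other allocations converge. The remaining one then converges because the sum does. ■

## V. Convergence Rate Analysis

The relation $\lambda_i(k)\in\partial F_i(x_i(k))$ holds exactly at every step. The violation of the KKT conditions is therefore measured by the residual

$$
r(k)=\Big|d-\sum_{i=1}^nx_i(k)\Big|+\max_{i,j}|\lambda_i(k)-\lambda_j(k)|=S(k)+\delta(k).
$$

*Assumption 3:* For each $i$, finitely many points divide $\mathbb R$ into closed intervals on which $P_i$ is monotone. An interval on which $P_i$ is not nondecreasing is called *descending*. The total number of descending intervals of all agents is $M$. ▲

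This is a property of the costs and does not depend on the charts. The number $M$ counts concave pieces, including concave kinks. Convex costs have $M=0$.

*Theorem 2:* Under Assumptions 1–3, the trajectory $u(k)$ has finite length and $x(k)$ converges to a stationary point of (1). If the costs are convex, that point is a global minimizer. With $R=\overline u-\underline u$ from Lemma 4,

$$
\sum_{k=0}^\infty r(k)\le2^MB,\qquad B=nR\Big(\frac{2+12\Delta n^\Delta c_{\max}}{\gamma}+3\Delta n^\Delta\Big). \tag{11}
$$

In particular, $r(k)>\varepsilon$ for at most $2^MB/\varepsilon$ values of $k$. ▲

Two lemmas give the result. The first bounds the motion while the lowest price moves in one direction. The second bounds how often that direction changes.

*Lemma 6:* If $\mu$ is monotone on $[k,k']$, then $\sum_{t=k}^{k'-1}\sigma(t)\le nR$. ▲

*Lemma 7:* Under Assumption 3, the time axis is a union of at most $2^{M+1}$ intervals, consecutive ones sharing an endpoint, on each of which $\mu$ is monotone. ▲

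*Proof of Theorem 2:* Lemmas 6 and 7 give $\sum_k\sigma(k)\le2^{M+1}nR$. By Lemma 2, $\sum_kS(k)\le2^{M+1}nR/\gamma$. Lemma 5 then gives (11).

Each $\sum_kp_i(k)$ is therefore finite, and $\sum_kq_i(k)\le\sum_kp_i(k)+R$. So $u(k)$ has finite length and converges. Theorem 1 identifies the limit of $x(k)$. ■

Under a curvature condition the rate is geometric.

*Theorem 3:* Under Assumptions 1 and 2, the sequences $x(k)$, $\lambda(k)$ and $s(k)$ converge geometrically in each of the following cases.

a) Each $F_i$ is twice continuously differentiable with $F_i''>0$ on its interval.

b) Outside a finite subset of its interval, each $F_i$ is twice continuously differentiable with $F_i''\ne0$, and $d$ lies outside a set of Lebesgue measure zero that depends only on the costs and the intervals. ▲

Assumption 3 holds in both cases, so $u(k)$ has a limit $u^*$. Suppose that near $(X_i(u_i^*),\nu)$ each $\Gamma_i$ is the graph $x=\psi_i(\lambda)$ of a Lipschitz function. We then define the local excess demand

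$$
E(\lambda)=\sum_{i=1}^n\psi_i(\lambda)-d,
$$

which satisfies $E(\nu)=0$.

*Lemma 8:* Suppose that Assumption 3 holds and that such functions $\psi_i$ exist. Suppose also that, for some constant $B_0$ and all large $k$,

$$
|\mu(k)-\nu|\le B_0|E(\mu(k))|. \tag{12}
$$

Then $u(k)-u^*$ and $r(k)$ tend to zero geometrically. ▲

*Proof of Theorem 3:* By (3) and Lemma 1, it suffices to verify the hypotheses of Lemma 8.

a) Each $\Gamma_i$ is the graph of a nondecreasing Lipschitz function $\psi_i$ on $\mathbb R$, and each $P_i$ is increasing. Applying (6) with $y=P_i^{-1}(\mu(k))$ shows that $\mu$ is nondecreasing. Hence $\mu(k)\le\nu$.

On a small left neighborhood of $\nu$, each $\psi_i$ either is constant or has slope at least $1/\max F_i''$. If some agent is of the second kind, (12) follows.

Otherwise $x_i(k)\ge\psi_i(\nu)$ for all $i$ and all large $k$. Lemma 1 then forces $S(k)=0$. From then on every $u_i$ is nonincreasing, so $\lambda_i(k)\ge\nu$. Thus $\mu(k)=\nu$, and (12) holds again.

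b) Add the endpoints of the intervals to the finite exceptional sets. Let $\Theta$ be the set of finite values $J_i(x\pm)$ at exceptional points. Between exceptional points each $J_i$ is strictly monotone. So only finitely many demands admit a stationary point with multiplier in $\Theta$, and we exclude them.

Over each component of $\mathbb R\setminus\Theta$, the curve $\Gamma_i$ is a finite disjoint union of graphs of $C^1$ functions of $\lambda$. These functions are constants or inverse branches of $J_i$. There are finitely many ways to choose a component and one branch for each agent. By Sard's theorem in one variable, the critical values of each resulting sum form a null set, and we exclude these demands too.

For every remaining $d$, the functions $\psi_i$ exist and $E'(\nu)\ne0$. This gives (12). ■

*Remark 2:* By Remark 1, case a) upgrades [1, Theorem 1] to geometric convergence for the unchanged algorithm under unchanged hypotheses. Active interval constraints and nonunique multipliers are allowed. ▲

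*Remark 3:* The constant in (11) grows at least exponentially with $n$, $K$ and $M$, and we do not claim that it is sharp. The constants in Theorem 3 may depend on the trajectory. The agents use none of these constants. ▲

## VI. Examples

The examples in this section are analytical.

### A. A Two-Agent Problem With a Duality Gap

Let $F_1(x)=-x^2/2$ and $F_2(x)=x^2-3x/2$ on $[0,1]$, with $d=1$. The total cost is strictly convex along the feasible segment. Its only stationary point is the global minimizer $(1/2,1/2)$, with $\nu=-1/2$.

For every price $\lambda$, the function $F_1(x)-\lambda x$ is minimized only at endpoints. A method whose allocations are best responses to prices, as in [1] and [9], therefore cannot converge to the solution.

Algorithm 1 converges to it on every jointly strongly connected sequence, by Theorem 2. Here $E(\lambda)=-(\lambda-\nu)/2$, so Lemma 8 gives a geometric rate. If the run starts at $x=(0,1)$, $\lambda=(0,1/2)$ and $s=0$, the lowest price must fall from $0$ to $-1/2$. The monotonicity used in [1] thus fails even in this small case.

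### B. Economic Dispatch With Valve Points

The model of [2] has costs of the form

$$
F_i(x)=\alpha_ix^2+\beta_ix+\big|\eta_i\sin\big(\omega_i(x-\underline x_i)\big)\big|,\qquad\alpha_i>0,
$$

up to additive constants. Each cost has finitely many kinks, and its second derivative has finitely many zeros. Theorem 2 gives convergence to a stationary dispatch for every feasible demand. Theorem 3 makes the convergence geometric for almost every such demand.

### C. Stationarity Cannot Be Replaced by Local Optimality

Place $n$ agents on a directed ring. Let $F_i(x)=-x^2$ on $[0,1]$ and $d=n/2$, and start from $x_i(0)=0$ and $s_i(0)=1/2$.

Under any deterministic algorithm without identifiers, all agents have equal states at all times. The only possible feasible limit is $x_i=1/2$ for all $i$. This point is stationary, but it is the strict global maximizer. No algorithm of this kind can guarantee a local minimizer under Assumptions 1 and 2.

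## VII. Conclusion

The nonnegative-surplus mechanism does not need convexity. When the agents move along their marginal cost curves, local gains drive the prices to agreement and the allocations to the stationary set. This holds on every jointly strongly connected digraph, for all costs whose derivatives have bounded variation. Finitely many convex and concave pieces give a summable residual, and the curvature conditions of Theorem 3 give a geometric rate.

Two questions remain. Convergence of the allocations to a single point is not proved when Assumption 3 fails and, in addition, two agents have affine pieces at the limiting price. It is also open whether randomized gains, which break the symmetry of Section VI-C, lead almost surely to local minimizers.

## Appendix

*Proof of Lemma 1:* Summing (5c) over $i$ shows that $\sum_i(x_i+s_i)$ is constant, and by (4) it equals $d$.

Suppose that $s(k)\succeq0$. Since $u_i(k+1)\le u_i(k)+p_i(k)$, (3) gives $x_i(k+1)-x_i(k)\le p_i(k)/l_i$. Hence

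$$
s_i(k+1)\ge\Big(1-\frac{c_i}{l_i}\Big)b_i(k)s_i(k)+\sum_{j\in\mathcal N_i^+(k)}b_j(k)s_j(k)\ge0. \tag{13}
$$

Induction completes the proof. ■

*Proof of Lemma 2:* Every coefficient in (13) is at least $\varrho$. By (F), $s_i(k+\Delta)\ge\varrho^\Delta S(k)$ for all $i$. One more step gives $s_i(k+\Delta+1)\ge\varrho^{\Delta+1}S(k)$. Finally, $p_i\ge c_{\min}s_i/n$ at all times. ■

*Proof of Lemma 3:* 1) We have $(A\lambda)_i\ge a_i\lambda_i+(1-a_i)\mu$ and $a_i\ge1/n$. Together with (3), this gives

$$
q_i(k)\le\Big(1-\frac1n\Big)\big(\lambda_i(k)-\mu(k)\big)\le\Big(1-\frac1n\Big)\big(P_i(u_i(k))-P_i(y)\big)\le\Big(1-\frac1n\Big)\big(u_i(k)-y\big).
$$

Since $p_i(k)\ge\sigma(k)$, (6) follows.

2) We have $P_j(y)\le\mu(k)$ for all $k\in I$. By (6), each of the relations $u_j\ge y$ and $u_j>y$ persists forward in time within $I$. The first holds at $k^*$, and hence afterward. The second fails at $k^*$, and hence at all earlier times in $I$. ■

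*Proof of Lemma 4:* Recall that $P_i(u)\to\pm\infty$ as $u\to\pm\infty$. Put

$$
\mu_0=\min_i\min_{u\ge u_i(0)}P_i(u),\qquad y_i=\max\{y\le u_i(0):P_i(y)\le\mu_0\}.
$$

Then $P_i(y_i)=\mu_0$, and $P_i\ge\mu_0$ on $[y_i,\infty)$. If $u_i(k)\ge y_i$ for all $i$, then $\mu(k)\ge\mu_0$, and (6) gives $u_i(k+1)\ge y_i$ for all $i$. Taking $\underline u=\min_iy_i$ proves the lower bound and the last assertion.

For the upper bound, choose $\beta$ such that, for every $i$, $X_i=\overline x_i$ and $P_i(u)-u$ is constant on $[\beta,\infty)$. Put

$$
W=\max_i\sup_{u\le\beta}P_i(u),\qquad z_i(k)=[\lambda_i(k)-W]_+,\qquad Z(k)=\max_iz_i(k).
$$

If $u_i-q_i\le\beta$, then $P_i(u_i-q_i)\le W$. Otherwise

$$
P_i(u_i-q_i)=\lambda_i-q_i\le(A\lambda)_i\le W+(Az)_i.
$$

In both cases (3) gives

$$
z(k+1)\preceq A(k)z(k)+p(k),\qquad p_i(k)\le\bar p:=c_{\max}\Big(d-\sum_i\underline x_i\Big).
$$

If $S(k)=0$, then $Z(k+1)\le Z(k)$. If $S(k)>0$, feasibility implies that some agent $j$ has $x_j(k)<\overline x_j$, and so $z_j(k)=0$. Then (F) gives

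$$
Z(k+\Delta)\le(1-n^{-\Delta})Z(k)+\Delta\bar p.
$$

Thus $Z\le\bar Z:=\max\{Z(0),n^\Delta\Delta\bar p\}$ along a sequence of times that starts at $0$ and has gaps of at most $\Delta$. It follows that $Z\le\bar Z+\Delta\bar p$ at all times. The prices are therefore bounded above, and so are the $u_i$. ■

*Proof of Lemma 5:* Let $v(t)=\sum_i(p_i(t)+q_i(t))$. By (3), $|\lambda_i(t+1)-\lambda_i(t)|\le v(t)$. Also $\lambda_i\le(A\lambda)_i+q_i$. Hence

$$
\lambda(t+1)\preceq A(t)\lambda(t)+2v(t)\mathbf 1.
$$

Let $i$ have the highest price at time $t$, and put $V=\sum_{\tau=t}^{t+\Delta-1}v(\tau)$. By (F),

$$
\lambda_i(t)-V\le\lambda_i(t+\Delta)\le\lambda_i(t)-n^{-\Delta}\delta(t)+2V.
$$

So $\delta(t)\le3n^\Delta V$. Summing over $t$ gives

$$
\sum_{t=k}^{k'-1}\delta(t)\le3\Delta n^\Delta\sum_{t=k}^{k'+\Delta-1}v(t).
$$

To finish, use $v(t)=2\sum_ip_i(t)+\sum_i(u_i(t)-u_i(t+1))$ and $\sum_ip_i(t)\le c_{\max}S(t)$. ■

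*Proof of Lemma 6:* Suppose first that $\mu$ is nondecreasing. Put

$$
g_i(t)=\max\{y\in[\underline u,u_i(t)]:P_i(y)\le\mu(t)\},
$$

which exists by Lemma 4. By (6), $u_i(t+1)\ge g_i(t)+\sigma(t)$. Since $P_i(g_i(t))\le\mu(t+1)$, it follows that $g_i(t+1)\ge g_i(t)$.

An agent $j$ that is cheapest at time $t+1$ has $g_j(t+1)=u_j(t+1)\ge g_j(t)+\sigma(t)$. So $\sum_ig_i$ increases by at least $\sigma(t)$ at step $t$. Its total increase is at most $nR$.

Suppose next that $\mu$ is nonincreasing. Put

$$
h_i(t)=\min\big(\{y\in[u_i(t),\overline u]:P_i(y)\le\mu(t)\}\cup\{\overline u\}\big).
$$

We claim that $y:=h_i(t+1)\ge h_i(t)$. This is clear if $y=\overline u$. Otherwise $P_i(y)\le\mu(t+1)\le\mu(t)$ and $y\ge u_i(t+1)$. If $y<u_i(t)$, then (6) would give $u_i(t+1)>y$. Hence $y\ge u_i(t)$, and the claim follows.

An agent $j$ that is cheapest at time $t$ has $h_j(t)=u_j(t)$ and $h_j(t+1)\ge u_j(t+1)\ge h_j(t)+\sigma(t)$. So $\sum_ih_i$ increases by at least $\sigma(t)$ at step $t$, and by at most $nR$ in total. ■

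*Proof of Lemma 7:* A *valley* is a pair $(j,z)$ in which $z$ is the right endpoint of a descending interval of $P_j$. Its *height* is $P_j(z)$. There are $M$ valleys.

A *dip* is a time interval $[k_1,k_2]$ with $k_2\ge k_1+2$ such that $\mu$ is constant at the interior times and strictly larger at both ends. The constant is the *value* of the dip. Two distinct dips share at most an endpoint.

We first assign a valley to each dip. Let $j$ be cheapest at time $k_1+1$. By part 2 of Lemma 3, $u_j(k_1+1)$ lies in $[u_j(k_1),u_j(k_2)]$, and $P_j$ is strictly larger at both ends of this interval than at $u_j(k_1+1)$.

Let $y$ be the smallest minimizer of $P_j$ on this interval. Then $y$ is an interior point, and the monotonicity interval that contains a left neighborhood of $y$ is descending. Its right endpoint $z$ satisfies $z\ge y$ and $P_j(z)\le P_j(y)$. Also $z<u_j(k_2)$, because $P_j(u_j(k_2))>P_j(y)$. We label the dip by $(j,z)$. Thus

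$$
u_j(k_1)<z<u_j(k_2),\qquad P_j(z)\le\text{the value of the dip}.
$$

Suppose that a later dip $[k_1',k_2']$ has the same label. Then $u_j(k_2)>z>u_j(k_1')$. By (6), some time $t\in[k_2,k_1')$ has $\mu(t)<P_j(z)$. Both $\mu(k_2)$ and $\mu(k_1')$ exceed $P_j(z)$. Hence $[k_2,k_1']$ contains a dip of value less than $P_j(z)$, and its label is a strictly lower valley.

So between any two equal labels there is a strictly lower one. A finite sequence on $M$ labels with this property has length at most $2^M-1$. Indeed, a lowest label in the sequence occurs only once, and induction applies to the parts on either side of it. There are therefore at most $2^M-1$ dips.

Cut the time axis at one interior time of each dip. None of the at most $2^M$ resulting intervals contains a strict decrease of $\mu$ followed later by a strict increase, since that would produce an uncut dip. On each of them, $\mu$ is first nondecreasing and then nonincreasing. ■

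*Proof of Lemma 8:* The charts are injective with speed bounded away from zero, and the $\psi_i$ are Lipschitz. So there are $\kappa>0$ and open intervals $U_i\ni u_i^*$ such that

$$
|P_i(u)-P_i(u')|\ge\kappa|u-u'|\quad\text{for } u,u'\in U_i.
$$

In particular, $P_i$ is strictly monotone on $U_i$.

Put $e(k)=|\mu(k)-\nu|$. Throughout the proof $k$ is large, so that $u_i(k)\in U_i$ and $\mu(k)\in P_i(U_i)$ for all $i$. By Lemma 7, $\mu$ is eventually monotone, so we may also assume that $|\mu(k+1)-\mu(k)|=e(k)-e(k+1)$.

Let $j$ be cheapest at time $k$. If $P_j$ decreases on $U_j$, then $u_j(k+1)\ge u_j(k)+\sigma(k)$ gives

$$
\mu(k+1)\le\mu(k)-\kappa\sigma(k).
$$

If $P_j$ increases on $U_j$, take $y\in U_j$ with $P_j(y)=\mu(k-1)$. Then $y\le u_j(k-1)$, and (6) gives

$$
\mu(k)\ge\mu(k-1)+\kappa\sigma(k-1).
$$

In either case, Lemma 2 yields

$$
e(k-1)-e(k+1)\ge\kappa\min\{\sigma(k-1),\sigma(k)\}\ge\kappa\gamma S(k-1-\Delta).
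$$

Summing, we obtain $\sum_{t\ge k}S(t)\le2e(k)/(\kappa\gamma)$. Moreover,

$$
|u_i(k)-u_i^*|\le\frac{e(k)+\delta(k)}{\kappa}. \tag{14}
$$

Letting $k'\to\infty$ in Lemma 5 now gives, for a constant $B_1$,

$$
T(k):=\sum_{t\ge k}r(t)\le B_1\big(e(k)+\delta(k)\big).
$$

Since $x_i(k)=\psi_i(\lambda_i(k))$ and the $\psi_i$ are Lipschitz, (12) gives, for a constant $B_2$,

$$
e(k)\le B_0|E(\mu(k))|\le B_2r(k). \tag{15}
$$

Hence $T(k)\le B_3r(k)=B_3\big(T(k)-T(k+1)\big)$ for some $B_3>1$. That is, $T(k+1)\le(1-1/B_3)T(k)$. Thus $r(k)\le T(k)$ decays geometrically. By (14) and (15), so does $u(k)-u^*$. ■
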